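\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\begin{frontmatter}
\title{The Optimal Slack Norm for Support Vector Data Description}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\ell_p$ slack norm variant of support vector data description (SVDD) leaves the exponent $p$ free. Tuning it improves the ranking of anomalies in experiments, but existing theory does not say which value is best. We show that, for a Laplace or Mat\'ern kernel of Sobolev order $m$ on $\R^d$, the distance to the centre is a monotone function of a variable-bandwidth density estimate. Its bandwidth at density level $t$ scales as $t^{-1/(2m(p-1))}$.

This determines the best exponent. If the log-density has smoothness $\beta<2m$, a single fit with a fixed kernel and $p^*=1+(2\beta+d)/(2m)$ ranks objects at the minimax rate simultaneously at all density levels down to $(\log n)/n$. For every other $p\ge1$, and for every $p$ with the Gaussian kernel, there are densities on which a power of $n$ is lost at some level. The loss persists when an oracle chooses the trade-off parameter and any kernel width up to a small power of $n$. When $\beta$ is unknown, selecting $p$ from the data recovers the optimal rates.
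\end{abstract}
\end{frontmatter}

\section{Introduction}
One-class classification learns from examples of a normal class and must flag objects that do not belong to it. It is used where anomalies are too rare or too varied to be sampled, as in intrusion detection, biometrics and fault monitoring. A one-class classifier usually outputs a score, which different users threshold at very different false alarm rates. It is therefore judged by how it orders objects, for instance through the ROC curve. When nothing is known about the anomalies, the natural benchmark is the ordering by the density of the normal class, whose level sets have the least volume for their probability.

Support vector data description (SVDD) \cite{tax} fits a hypersphere to the data in a kernel feature space and scores an object by its distance to the centre. Training objects outside the sphere pay a penalty that is linear in their slack. Arashloo \cite{ara} replaced this penalty by the $p$-th power of the slack. He found that tuning $p$ improves the area under the ROC curve over both $p=1$ and $p=2$, sometimes greatly, and he related the gain to a dual norm on the coefficients and to a Rademacher bound. Such a bound controls how often normal objects are rejected. It does not show that the accepted region is small, so it cannot decide which exponent ranks best.

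In this work we answer that question. The exponent determines how the amount of smoothing varies with the density. Sparse regions need more smoothing than dense ones, and for a Mat\'ern kernel exactly one exponent supplies the right amount everywhere.

\subsection{Contributions}
We prove the following results.
\begin{itemize}
\item For Mat\'ern kernels and every $p>1$, an explicit function of the $\ell_p$-SVDD score estimates the density. We bound its error at every point in terms of a local bandwidth governed by $p$ (Theorem \ref{local}).
\item At $p^*=1+(2\beta+d)/(2m)$, one convex programme with a fixed kernel is minimax optimal for ranking at all density levels at once (Theorem \ref{main}(i),(ii)).
\item No other exponent has this property, and with the Gaussian kernel no exponent has it. This holds for every trade-off parameter and every kernel width up to $n^\delta$, for some $\delta>0$ (Theorem \ref{main}(iii)).
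\item A data-driven choice of $p$ adapts to unknown smoothness with no loss in the rate (Theorem \ref{adapt}).
\end{itemize}

\subsection{Organisation}
Section \ref{prior} surveys related results. Section \ref{method} reduces $\ell_p$-SVDD to an equation for its slack and defines the ranking error. Section \ref{bounds} states the main theorem and proves the optimality of $p^*$. Section \ref{converse} rules out the other exponents and discusses the consequences. Section \ref{conc} concludes.

\section{Prior work}\label{prior}
For kernels with a constant diagonal, the original SVDD \cite{tax} coincides with the one-class SVM \cite{sch}. Squared slacks appear in \cite{tsang,chang}. General exponents were introduced in \cite{ara} and have since been combined with large margins and deep features \cite{saei}.

The closest statistical analysis is that of Vert and Vert \cite{vert}. For $p=1$ and a Gaussian kernel of vanishing width, they show that the solution converges to a truncated density, which gives consistent level sets below the truncation. Thomas et al. \cite{thomas} recalibrate the threshold of this solution to estimate minimum volume sets. Cl\'emen\c{c}on and Thomas \cite{clem} formulate anomaly ranking as the simultaneous recovery of all such sets, and we adopt that viewpoint.

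It is known that a fixed kernel can reveal a density. Pauwels et al. \cite{pauwels} prove that the population regularised Christoffel function of a Sobolev kernel is asymptotically a power of the density. Cruz Cort\'es and Scott \cite{cruz} construct consistent weighted kernel estimates with a non-vanishing width. Our analysis is closest in spirit to the equivalent kernel of Silverman \cite{silver}, who showed that spline smoothing acts like kernel smoothing with a bandwidth depending on the design density. For $p=2$, our slack equation is an analogue of the landscape equation of \cite{arnold}, in which the reciprocal of the solution serves as a smoothed potential.

Density-dependent bandwidths are classical \cite{loft,abram}, as is the uniform rate $((\log n)/n)^{\beta/(2\beta+d)}$ \cite{tsy}. Estimators designed for low-density regions are studied in \cite{pat}. What is new here is that $\ell_p$-SVDD performs the local adjustment itself, and does so optimally for just one exponent. The proofs borrow the freezing of coefficients and the continuity method from elliptic equations \cite{gt}. The rule for selecting $p$ is an instance of Lepski's method \cite{lepski}.

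\section{Methodology}\label{method}
We first recall the method, then rewrite its optimality conditions and define the criterion by which it will be judged.

\subsection{Preliminaries}
The objects $x_1,\dots,x_n\in\R^d$, $n\ge3$, are independent with law $P$ and density $f$. Their empirical measure is $P_n$, and $\Lambda=(\log n)/n$. We write $|A|$ for volume, $\hat g$ for the Fourier transform, and $g_r=r^{-d}g(\cdot/r)$ for a kernel or test function rescaled to length $r$. The constant $C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

Let $k$ be the probability density defined by
\[
\hat k(\xi)=(1+|\xi|^2)^{-m},\ \ m>d/2,\qquad\text{or}\qquad \hat k(\xi)=e^{-|\xi|^2}.
\]
These are the Mat\'ern kernel of order $m$ and the Gaussian kernel. Both are positive and continuous and decay at least exponentially \cite[Ch.~V]{stein}. For a width $h>0$, let $\phi$ be the feature map of $k_h(x-y)/k_h(0)$. The order $m=(d+1)/2$ gives the Laplace kernel $e^{-|x-y|/h}$.

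For $p\ge1$ and $c>0$, $\ell_p$-SVDD \cite{ara} solves
\begin{equation}\label{svdd}
\min_{R,\mathcal O,\zeta}\ R^2+c\sum_i\zeta_i^p
\quad\text{s.t.}\quad \|\phi(x_i)-\mathcal O\|^2\le R^2+\zeta_i,\quad \zeta_i\ge0.
\end{equation}
Its anomaly score is $S(x)=\|\phi(x)-\mathcal O\|^2$. Throughout, $a=p-1$. When $a=0$, the expression $z_+^a$ means $1$ for $z>0$, $0$ for $z<0$, and some number in $[0,1]$ for $z=0$.

\subsection{The slack equation}\label{slackeq}
Problem \eqref{svdd} is convex in $(R^2,\mathcal O)$. At a solution, the weights $\alpha_i=cp\,(S(x_i)-R^2)_+^a$ satisfy $\sum_i\alpha_i(\mathcal O-\phi(x_i))=0$, and they sum to one if $R>0$. If $R=0$, they are still not all zero, since the objects are distinct. Hence $\mathcal O=\sum_i\alpha_i\phi(x_i)/\sum_i\alpha_i$.

Put $2\rho=1+\|\mathcal O\|^2-R^2$, so that $S(x)-R^2=2(\rho-\langle\mathcal O,\phi(x)\rangle)$. Any $i$ with $\alpha_i>0$ gives $\rho\ge\langle\mathcal O,\phi(x_i)\rangle>0$. The normalised slack $s=(S-R^2)/(2\rho)$ therefore orders objects as $S$ does, and for some $\lambda>0$ it satisfies
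\begin{equation}\label{slack}
u:=1-s=k_h*\mu,\qquad \mu=\lambda\,s_+^a\,P_n .
\end{equation}

For $p>1$ we may use $\lambda$ as the trade-off parameter in place of $c$. Indeed, \eqref{slack} is the optimality condition for minimising
\[
\frac12\|u\|^2+\frac{\lambda}{p}\int(1-u)_+^p\,dP_n
\]
over the reproducing kernel Hilbert space of $k_h$. By strong convexity, the solution is unique and depends continuously on $\lambda\ge0$ in the uniform norm. Given this solution, set
\begin{equation}\label{back}
\alpha_i=\frac{\mu(\{x_i\})}{\mu(\R^d)},\qquad
\rho=\frac1{k_h(0)\mu(\R^d)},\qquad
c=\frac{\lambda k_h(0)\rho}{np\,(2\rho)^a}.
\end{equation}
If $\rho\le1/2$, then $\mathcal O=\sum_i\alpha_i\phi(x_i)$ and $R^2=1+\|\mathcal O\|^2-2\rho>0$ satisfy the conditions above, so they solve \eqref{svdd} for this $c$.

\subsection{Reading the density from the slack}
For $p>1$ and $T\ge0$, let $\Sigma(T)\in(0,1]$ be the root of
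\begin{equation}\label{root}
\Sigma+\lambda T\,\Sigma^a=1 .
\end{equation}
For $p=1$ put $\Sigma(T)=(1-\lambda T)_+$. This is the constant solution of \eqref{slack} when $P_n$ is replaced by $T\,dx$. For $p>1$ and $s>0$, inverting \eqref{root} suggests the estimate
\[
\tilde f=\frac{1-s}{\lambda s^a},
\]
which is a strictly decreasing function of the score.

Since anomaly detection concerns low densities, we measure errors and smoothness on a logarithmic scale. Write $[g]_\beta\le H$ if, for every $x$, there is a polynomial $T_x$ of degree less than $\beta$, with no constant term and with coefficients bounded by $H$, such that
\[
|g(x+y)-g(x)-T_x(y)|\le H|y|^\beta\qquad(|y|\le1).
\]
By Taylor's formula, a bound on $[g]_\beta$ is preserved, with a new constant, under composition with a function whose derivatives of orders $1,\dots,\lceil\beta\rceil$ are bounded.

Let $\mathcal D_n(\beta,H)$ be the class of densities with $[\log(f+\tau)]_\beta\le H$ for some $\tau\in[0,1/n]$. Such densities are uniformly bounded, because $f+\tau$ varies by a bounded factor on unit balls. For suitable $H$, the class contains any given Student or logistic density or finite mixture of these. It also contains Gaussian mixtures after dilation by $\sqrt{\log n}$.

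\subsection{Decision strategy and ranking error}
The \emph{ranking error} $\E_t(S)$ of a score $S$ at level $t>0$ is the least $\epsilon\in[0,\infty]$ such that, for all $x,y\in\R^d$,
\begin{equation}\label{rank}
f(y)>e^{\epsilon}\max\{f(x),t\}\quad\Longrightarrow\quad S(y)<S(x).
\end{equation}
Like the ROC curve, it depends only on the ordering induced by $S$.

It also controls each decision rule obtained by thresholding $S$. Let $A$ be a sublevel set of $S$ with $t=\inf_Af>0$. Then \eqref{rank} gives
\[
\{f>te^{\E_t(S)}\}\subset A\subset\{f\ge t\}.
\]
If $P(B)\ge P(A)$, it follows that $t|A\setminus B|\le P(A\setminus B)\le P(B\setminus A)\le te^{\E_t(S)}|B\setminus A|$. Thus the volume of $A$ is within a factor $e^{\E_t(S)}$ of the least volume possible at its false alarm rate.

\section{Ranking error bounds}\label{bounds}
The main result identifies the best possible ranking error at each level and the exponent that attains it. Define
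\[
\Psi_n(t)=\Big(\frac{\log n}{nt}\Big)^{\beta/(2\beta+d)},\qquad
p^*=1+\frac{2\beta+d}{2m}.
\]

\begin{thm}\label{main}
Let $m>d/2$, $0<\beta<2m$ and $H>0$. There are $h_0,\eta,t_0>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] Take the Mat\'ern kernel of order $m$, a fixed width $h\le h_0$, $p=p^*$ and $\lambda=\eta h^dn/\log n$. For every $f\in\mathcal D_n(\beta,H)$, with probability at least $1-1/n$, equations \eqref{slack} and \eqref{back} give a solution of \eqref{svdd}, and
\[
\E_t(S)\le C\,\Psi_n(t)\qquad\text{for all }t\ge(\log n)/n.
\]
\item[(ii)] For every $t\in[(\log n)/n,t_0]$ and every score $S$ computed from the sample by any method, there is $f\in\mathcal D_n(\beta,H)$ for which $\E_t(S)\ge\Psi_n(t)/C$ with probability at least $1/2$.
\item[(iii)] Fix $p\ge1$. Take either the Mat\'ern kernel of order $m$ with $p\ne p^*$, or the Gaussian kernel. There are $\delta>0$, densities $f_n\in\mathcal D_n(\beta,H)$ and levels $t_1,t_2,t_3\in[(\log n)/n,t_0]$, depending on $n$, with the following property. Under $f_n$, with probability tending to one, every solution of \eqref{svdd} with $c>0$ and $0<h\le n^\delta$ satisfies
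\[
\max_{i\le3}\ \E_{t_i}(S)/\Psi_n(t_i)\ge n^\delta .
\]
\end{enumerate}
The constants $C$ do not depend on $n$, $t$ or $f$.
\end{thm}

Part (iii) is proved in Section \ref{converse}. For part (i) we need two tools. The first is the relative deviation inequality of Vapnik and Chervonenkis; see \cite[Theorem 5.1]{bbl}.

\begin{thm}\label{vc}
Let $\mathcal C$ be a class of sets of finite VC dimension. With probability at least $1-1/n$, every $A\in\mathcal C$ satisfies $|P_n(A)-P(A)|\le C(\sqrt{P(A)\Lambda}+\Lambda)$, where $C$ depends only on the VC dimension.
\end{thm}

We apply it to the sets $B\cap\{f\le T\}$, with $B$ a closed ball and $T\in[0,\infty]$. Their VC dimension is bounded in terms of $d$. Call the resulting event $\Omega_n$. It does not depend on $p$, $h$ or $\lambda$.

The second tool describes the equivalent kernel.

\begin{thm}\label{kernel}
Let $0<\gamma<\min\{1,2m-d\}$. For $0<\theta\le1$ define the radial function $G$ by
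\[
\hat G(\xi)=\big(1-\theta^{2m}+(\theta^2+|\xi|^2)^m\big)^{-1}.
\]
Then $G$ is continuous, $\int G=1$, and, uniformly in $\theta$,
\begin{align*}
|G(y)|&\le C(1+|y|)^{-d-2m}e^{-\theta|y|/C},\\
|\nabla G(y)|&\le C|y|^{\gamma-1}(1+|y|)^{-d-2m-\gamma}e^{-\theta|y|/C},\\
\Big|\int y^jG(y)\,dy\Big|&\le C\theta^{2m-|j|}\qquad(1\le|j|\le2m).
\end{align*}
\end{thm}

\begin{proof}
Continuity follows from $2m>d$. Fix a small $\iota>0$ and consider $z\in\mathbb C^d$ with real part $\xi$ and $|\operatorname{Im}z|\le4\iota(\theta+|\xi|)$. There $\theta^2+z\cdot z=(\theta^2+|\xi|^2)(1+O(\iota))$, so its $m$-th power has real part at least $\frac12(\theta^2+|\xi|^2)^m$. Hence $\hat G$ is holomorphic in this region, with
\[
|\hat G(z)|\le C(1+|\xi|)^{-2m},\qquad |\hat G(z)-1|\le C(\theta+|\xi|)^{2m}.
\]
For a unit vector $v$, a shift of contour shows that $e^{\iota\theta v\cdot y}G(y)$ has Fourier transform $g(\xi)=\hat G(\xi+\mathrm i\iota\theta v)$. Let $\chi$ be a smooth cut-off with values in $[0,1]$, equal to one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Cauchy's estimates give
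\[
|\partial^j(g-\chi)(\xi)|\le C_j\min\{\varrho,1/\varrho\}^{2m}\varrho^{-|j|},\qquad \varrho=\theta+|\xi|.
\]
Split $g-\chi$ smoothly into pieces on which $\theta+|\xi|\asymp\varrho$, for $\varrho=\theta,2\theta,4\theta,\dots$. Integration by parts bounds the inverse transform of a piece ($l=0$) and its gradient ($l=1$) by
\[
C_M\min\{\varrho,1/\varrho\}^{2m}\varrho^{d+l}(1+\varrho|y|)^{-M}
\]
for any $M$. Differentiating the exponential factor costs only $\theta\le\varrho$.

For $|y|\ge1$, the sum over $\varrho$ is $O(|y|^{-d-2m-l})$. For $|y|\le1$, it is $O(1)$ if $l=0$ and $O(|y|^{\gamma-1})$ if $l=1$. The inverse transform of $\chi$ is a Schwartz function. Taking $v=y/|y|$ proves the pointwise bounds. Finally, $\hat G(0)=1$, and Cauchy's estimate for $\hat G-1$ at the origin bounds the moments.
\end{proof}

The next result, on which part (i) rests, shows what the exponent controls.

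\begin{thm}\label{local}
Take the Mat\'ern kernel of order $m$, $p>1$, $0<\beta<2m$ and $f\in\mathcal D_n(\beta,H)$. There are $h_0,\eta\in(0,1)$ and $C$ such that the following holds on $\Omega_n$. Suppose that $h\le h_0$ and
\begin{equation}\label{cond}
\max\{\lambda,\lambda^{d/(2m(p-1))}\}\le\eta h^dn/\log n ,
\end{equation}
and define the local bandwidth
\[
b(x)=h\,\big(1+\lambda f(x)\big)^{-1/(2m(p-1))}.
\]
Then, for every $x\in\R^d$, the solution of \eqref{slack} satisfies $s(x)\ge\Sigma(f(x))/2>0$ and
\begin{equation}\label{localbound}
\Big|\log\frac{1+\lambda\tilde f(x)}{1+\lambda f(x)}\Big|
\le C\bigg[h^{\min(\beta,2)}\Big(\frac{b(x)}h\Big)^{\beta}
+\sqrt{\frac{\log n}{n\,(f(x)+1/\lambda)\,b(x)^d}}\ \bigg].
\end{equation}
The constants depend only on $d,m,H,p,\beta$. They are uniform for $(p,\beta)$ in compact subsets of $(1,\infty)\times(0,2m)$.
\end{thm}

\begin{proof}
Put $N=1+\lambda f$, $\sigma=\Sigma(f)$ and $w=s-\sigma$. Let $\varepsilon(x)$ be the bracket in \eqref{localbound}, and let $\nu=(\lambda\Lambda/(Nb^d))^{1/2}$ be its second term. Since $f\le C$, condition \eqref{cond} gives $\nu^2\le C\eta$ and $\lambda\le n$. Fix $\gamma\le\beta$ as in Theorem \ref{kernel}.

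We will choose small $w_0,\delta\in(0,1/2]$, and then $\eta$ so small that $\nu\le\delta^{1+d/2}$. No constant $C$ below depends on $w_0$, $\delta$, $\eta$, $h$ or $\lambda$.

\emph{Step 1: regularity of $\sigma$.}
By \eqref{root}, $N\sigma^a=\sigma^a+1-\sigma\asymp1$. Moreover $\log N=\Phi(-\log\sigma)$, where
\[
\Phi(v)=\log\big(1+e^{av}(1-e^{-v})\big),\qquad
\Phi'(v)=\frac{a(1-e^{-v})+e^{-v}}{1-e^{-v}+e^{-av}}.
\]
On $[0,\infty)$ we have $\Phi'\asymp1$, and all higher derivatives are bounded. Since $N=(1-\lambda\tau)+\lambda(f+\tau)$ with $\lambda\tau\le1$, composition gives $[\log N]_\beta\le C$ and then $[\log\sigma]_\beta\le C$.

In particular, each of $N,\sigma,b,\varepsilon$ changes by a factor of at most $Ce^{C|x-y|}$ between $x$ and $y$. Also, for all $z$ and $y$,
\begin{equation}\label{taylor}
\sigma(z+y)=\sigma(z)\big(1+T_z(y)+O(|y|^\beta e^{C|y|})\big),
\end{equation}
where $T_z$ has degree less than $\beta$, bounded coefficients and no constant term.

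Until the last paragraph of the proof, assume that $|w|\le w_0\sigma$ everywhere. Set
\[
M=\sup_x\frac{|w(x)|}{\sigma(x)\varepsilon(x)},\qquad q=s^a-\sigma^a .
\]
Then $M<\infty$, because $N$ is bounded, and $|q|\le CM\varepsilon/N$. We show that $M\le C$.

\emph{Step 2: freezing the coefficient.}
Let $V=a(1-\sigma)/\sigma$. Fix $x$ and put
\[
\theta=(1+V(x))^{-1/(2m)},\qquad \ell=h\theta,\qquad K=G_\ell .
\]
Then $\theta^{2m}\asymp\sigma(x)$ and $\ell\asymp b(x)$. Taking Fourier transforms verifies that $(1+V(x))k_h=K+V(x)\,K*k_h$. Convolve this identity with $\mu$, and use $u=1-\sigma-w$ and $1-\sigma=\lambda\sigma^af$. The result is $w=E_1-E_2-E_3-E_4$, where
\begin{align*}
E_1&=K*\sigma-\sigma, & E_2&=\theta^{2m}K*\big(\lambda\sigma^a(P_n-P)\big),\\
E_3&=\theta^{2m}K*\big(\lambda q\,(P_n-P)\big), & E_4&=\theta^{2m}K*\big(\lambda fq-V(x)w\big).
\end{align*}

Let $W(y)$ denote any function of the form
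\[
C\ell^{-d}(1+|y-x|/\ell)^{-d-2m}e^{-|y-x|/(Ch)}.
\]
If $h_0$ is small, $W(y)e^{C|y-x|}$ is bounded by another such function. We use this a bounded number of times. For $|z-x|\le\ell$, Theorem \ref{kernel} gives
\begin{equation}\label{env}
|K(z-y)|\le W(y),\qquad |K(z-y)-K(x-y)|\le(|z-x|/\ell)^\gamma W(y).
\end{equation}

Let $B_y$ be the ball of radius $\delta\ell$ about $y$. We have $\lambda\Lambda\asymp\nu(x)^2N(x)\ell^d\le C\delta^2N(x)|B_y|$. Hence, on $\Omega_n$,
\begin{equation}\label{count}
\lambda(P_n+P)(B_y)+\delta^{-1}\lambda\,|P_n(B_y)-P(B_y)|\le Ce^{C|y-x|}N(x)|B_y| .
\end{equation}
Since $W$ varies by a bounded factor on these balls, Fubini's theorem yields
\begin{equation}\label{mass}
\lambda\int W\,d(P_n+P)\le CN(x).
\end{equation}

\emph{Step 3: the terms $E_1,E_2,E_4$ at a point $z$ with $|z-x|\le\ell$.}
The first moments of $K$ vanish. Those of order $2\le|j|<\beta$ are $O(h^2\theta^{2m})$. Since $\beta<2m$, we also have $\int|K(y)||y|^\beta e^{C|y|}dy\le C\ell^\beta$. Thus \eqref{taylor} gives
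\[
|E_1(z)|\le C\sigma(x)(h^2\theta^{2m}+\ell^\beta)\le C\sigma(x)\varepsilon(x).
\]

The superlevel sets of $\sigma^a$ are sublevel sets of $f$. Integrating the inequality of Theorem \ref{vc} over these levels gives, for $B=B(z,r)$,
\[
\lambda\Big|\int_B\sigma^a\,d(P_n-P)\Big|
\le C\lambda\big(\sqrt{P(B)\Lambda}+\Lambda\big)\sup_B\sigma^a
\le Ce^{Cr}\nu(x)\ell^d\big(1+(r/\ell)^{d/2}\big).
\]
In terms of the radial derivative, $K(z-y)=-\int_0^\infty K'(r)\mathbf 1\{|z-y|\le r\}\,dr$. The gradient bound of Theorem \ref{kernel} therefore yields $|E_2(z)|\le C\sigma(x)\nu(x)$.

Next, $\lambda fq=(1-\sigma)\big((1+w/\sigma)^a-1\big)=Vw+O(w^2/\sigma^2)$, and $|V(y)-V(x)|\sigma(y)=a|1-\sigma(y)/\sigma(x)|$. Hence
\begin{equation}\label{rem}
|\lambda f(y)q(y)-V(x)w(y)|\le C(w_0+|y-x|^\gamma)e^{C|y-x|}M\varepsilon(x),
\end{equation}
and so $|E_4(z)|\le C(w_0+h^\gamma)M\sigma(x)\varepsilon(x)$.

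\emph{Step 4: the term $E_3$.}
The function $q$ depends on the sample, so we first bound its oscillation. Apply the second inequality of \eqref{env} to $E_3$ and $E_4$, using \eqref{mass} and \eqref{rem}. Together with the bounds on $E_1$ and $E_2$, this gives
\begin{equation}\label{mod}
|w(z)-w(x)|\le C\sigma(x)\varepsilon(x)\big(1+M(|z-x|/b(x))^\gamma\big)
\end{equation}
for $|z-x|\le\ell$. For $\ell\le|z-x|\le1$, the same bound follows from the definition of $M$. As $x$ was arbitrary, \eqref{mod} holds about every point.

The partial derivatives of $q=(\sigma+w)^a-\sigma^a$ in $w$ and $\sigma$ are $O(\sigma^{a-1})$ and $O(\sigma^{a-2}|w|)$. By \eqref{mod} and \eqref{taylor},
\[
|q(z)-q(y)|\le C\frac{\varepsilon(y)}{N(y)}\big(1+M(|z-y|/b(y))^\gamma\big)\qquad(|z-y|\le1).
\]
The function $g=K(x-\cdot)\,q$ therefore satisfies
\[
|g(y)|\le M\frac{\varepsilon(x)}{N(x)}W(y),\qquad
\operatorname*{osc}_{B_y}g\le(1+M\delta^\gamma)\frac{\varepsilon(x)}{N(x)}W(y).
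\]
By Fubini's theorem,
\[
\Big|\int g\,d(P_n-P)\Big|\le\int\Big(|g(y)|\,|P_n(B_y)-P(B_y)|+(P_n+P)(B_y)\operatorname*{osc}_{B_y}g\Big)\frac{dy}{|B_y|}.
\]
With \eqref{count}, this gives $|E_3(x)|\le C(1+M\delta^\gamma)\sigma(x)\varepsilon(x)$.

\emph{Step 5: conclusion.}
Adding the four bounds and taking the supremum over $x$, we obtain
\[
M\le C_0+C_0(\delta^\gamma+w_0+h^\gamma)M .
\]
Fix $\delta$, $w_0$ and $h_0$ so small that this implies $M\le2C_0$. Then decrease $h_0$ and $\eta$ until $2C_0\varepsilon\le w_0/2$ everywhere. We have shown that $\sup|w/\sigma|\le w_0$ implies $\sup|w/\sigma|\le w_0/2$.

Now let the trade-off parameter increase from $0$ to $\lambda$. Condition \eqref{cond} holds throughout. The quantity $\sup|w/\sigma|$ varies continuously and starts at zero, so it never exceeds $w_0/2$. This removes the assumption made in Step 1 and proves $|s/\sigma-1|\le2C_0\varepsilon\le1/4$. Finally, $\log(1+\lambda\tilde f)=\Phi(-\log s)$ and $\Phi$ is Lipschitz, which gives \eqref{localbound}.
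\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
For large $n$ we have $\lambda\ge1$, and \eqref{cond} holds. Work on $\Omega_n$. Since $s\ge\sigma/2$, we have $\mu(\R^d)\ge\lambda/(C\sup N)\ge1/C$. So $\rho\le Ch^d\le1/2$ for small $h_0$, and \eqref{back} gives a solution of \eqref{svdd}.

Write $\tilde N=1+\lambda\tilde f$ and $F_\beta(v)=v^{-\beta/(2\beta+d)}$. At $p=p^*$ we have $b=hN^{-1/(2\beta+d)}$, so both terms in \eqref{localbound} are multiples of $F_\beta(N)$:
\begin{equation}\label{balanced}
|\log\tilde N-\log N|\le C_1F_\beta(N),\qquad C_1=C\big(h^{\min(\beta,2)}+\sqrt\eta\big).
\end{equation}
Suppose that $S(y)\ge S(x)$ although $f(y)>t':=\max\{f(x),t\}$. Put $N'=1+\lambda t'$. Considering separately the cases $N(x)\le e^{-C_1}N'$ and $N(x)>e^{-C_1}N'$, we get $\log\tilde N(x)\le\log N'+CF_\beta(N')$. Also
\[
\log N(y)-C_1F_\beta(N')\le\log\tilde N(y)\le\log\tilde N(x).
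\]
Hence
\[
\frac{\lambda t}{1+\lambda t}\log\frac{f(y)}{t'}\le\log\frac{N(y)}{N'}\le CF_\beta(\lambda t).
\]
Since $\lambda t=\eta h^dt/\Lambda\ge\eta h^d$, this proves $\E_t(S)\le C\Psi_n(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
We use the standard many-hypotheses argument \cite{tsy}. Fix a positive density that is constant on the unit ball and whose logarithm has bounded derivatives of all positive orders. For $t\le t_0$, a dilation of it is a density $g$ that equals $t$ on a ball of volume $\asymp1/t$ and has $[\log g]_\beta\le H/2$.

Let $r=(\Lambda/t)^{1/(2\beta+d)}\le1$. Place $M\asymp1/(tr^d)$ disjoint balls $B(z_j,r)$ in the region where $g=t$. Then $\log M\ge(\log n)/C$. Take a smooth $\psi$ supported in the unit ball with $\int\psi=0$ and $\psi(0)=1$, and put
\[
f^{(j)}=g\cdot\big(1+\iota r^\beta\psi((\cdot-z_j)/r)\big).
\]
For a small constant $\iota$, these densities lie in $\mathcal D_n(\beta,H)$. The Kullback--Leibler divergence of their $n$-fold products from that of $g$ is at most $C\iota^2ntr^{2\beta+d}=C\iota^2\log n$. By Fano's inequality, for small $\iota$, any estimator of $j$ errs with probability at least $1/2$ under some $f^{(j)}$. Under $f^{(j)}$, however, $\E_t(S)<\log(1+\iota r^\beta)$ forces $j$ to be the unique minimiser of $i\mapsto S(z_i)$. Since $r^\beta=\Psi_n(t)$, the claim follows.
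\end{proof}

The exponent $p^*$ depends on $\beta$, but it can be chosen from the data. Fix $[\beta_0,\beta_1]\subset(0,2m)$ and use the grid $\beta_0+j/\log n$, $j\ge0$, in this interval. For each grid point $\beta'$, fit the model with $p=1+(2\beta'+d)/(2m)$, keeping $h$ and $\lambda=\eta h^d/\Lambda$ fixed. Write $\tilde N_{\beta'}$ for the resulting $1+\lambda\tilde f$. Accept $\beta'$ if, for all grid points $\beta''\le\beta'$, the corresponding slack is positive on $\R^d$ and
\[
|\log\tilde N_{\beta'}-\log\tilde N_{\beta''}|\le4F_{\beta''}(\tilde N_{\beta''})\quad\text{on }\R^d.
\]
Use the largest accepted grid point, or $\beta_0$ if there is none.

\begin{thm}\label{adapt}
Given $H$, let $h$ and $\eta$ be sufficiently small constants. Then the selected model satisfies the conclusion of Theorem \ref{main}(i) for every $\beta\in[\beta_0,\beta_1]$ and every $f\in\mathcal D_n(\beta,H)$.
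\end{thm}

\begin{proof}
We have $\mathcal D_n(\beta,H)\subset\mathcal D_n(\beta',CH)$ for $\beta'\le\beta$. So on $\Omega_n$, \eqref{balanced} holds with $C_1\le1$ at every grid point $\beta'\le\beta$. For these points, $F_{\beta'}(\tilde N_{\beta'})$ and $F_{\beta'}(N)$ differ by a factor of at most $e^{1/2}<2$. Hence the largest of them, $\beta_-$, is accepted. The selected estimate therefore satisfies $|\log\tilde N-\log N|\le9F_{\beta_-}(N)$. Since $N\le Cn$ and $\beta-\beta_-\le1/\log n$, this is at most $CF_\beta(N)$. The argument following \eqref{balanced} completes the proof.
\end{proof}

\section{Suboptimality of the other slack norms}\label{converse}
We now prove Theorem \ref{main}(iii). Theorem \ref{local} cannot be used, because the parameters need not satisfy \eqref{cond}. Instead, we show that a good ranking itself forces $s$ to be close to $\Sigma(f)$. Testing \eqref{slack} against suitable functions then bounds the local bandwidth from both sides.

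\subsection{The test density}
Let $D=n^{1/(4d)}$ and $\omega=1/(200d(1+\beta))$. Let $\delta>0$ be small and let $J$ be a large integer; both are constants. For $i=1,2,3$ put
\begin{gather*}
r_i=n^{-i\omega},\qquad t_i=\Lambda r_i^{-2\beta-d},\qquad \epsilon_i=n^\delta r_i^\beta=n^\delta\Psi_n(t_i),\\
r_i^-=n^{-3\delta/d}r_i,\qquad r_i^+=n^{2\delta/\beta}r_i .
\end{gather*}
For small $\delta$, the numbers $\epsilon_i$ and $r_i^\pm$ tend to zero and exceed $n^{-1/(40d)}$, while $h\le n^{1/(40d)}$. Thus $D^{-1/2}=o(\epsilon_i)$ and $(h/r_i^\pm)^2=o(\sqrt D)$. Moreover,
\begin{equation}\label{scales}
nt_i(r_i^-)^d\to\infty,\qquad \epsilon_i^2nt_i(r_i^-)^d\to0,\qquad \epsilon_i^2nt_i(r_i^+)^d\to\infty.
\end{equation}

A \emph{plateau of height $T$} is a ball $B(z,D)$ on which $f=T$. With the cut-off $\chi$ used earlier, we join it to zero by setting
\[
\log(1+nf)=\chi((\cdot-z)/D)\log(1+nT)\quad\text{on }B(z,2D).
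\]
For each $i$, include plateaus of heights $t_ie^{j\epsilon_i}$, $j=0,\dots,J$. Put $T_i=t_ie^{2\epsilon_i}$. Include a second plateau of height $T_i$, and modify it near its centre $z$ so that
\begin{equation}\label{bump}
f=T_i\exp\big((J-4)\,\epsilon_i\,\psi((\cdot-z)/r_i^+)\big).
\end{equation}
Here $\psi$ is now a nonzero smooth radial function supported in the unit ball, with $0\le\psi\le1$.

Place all the centres within distance $O(D)$ of the origin, and at least $5D$ from it and from each other. These parts have total mass $O(t_3D^d)\to0$. Distribute the remaining mass proportionally to $\chi(x/D)\exp(-\iota\sqrt{1+|x|^2})$.

The last part contributes $O(\iota)+o(1)$ to $[\log(f+1/n)]_\beta$. The joins contribute $O((\log n)/D)$, and the bumps contribute $O(\epsilon_i/(r_i^+)^\beta)=o(1)$. So $f=f_n$ belongs to $\mathcal D_n(\beta,H)$ for small $\iota$ and large $n$.

\subsection{Test functions}
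Smooth bumps and cut-offs can be chosen in the Gevrey class of order $3/2$, and their inverse Fourier transforms are then $O(e^{-|y|^{2/3}/C})$ \cite[Ch.~1]{rodino}. Let $\varphi$ be the inverse transform of such an even bump, with $\int\varphi=1$. Then
\begin{equation}\label{gevrey}
|\partial^j\varphi(y)|\le C^{|j|+1}e^{-\sqrt{|y|}}\qquad\text{for all }j.
\end{equation}
To see this, write $\varphi=\varphi*g$, where $\hat g$ is a Gevrey cut-off equal to one on the support of $\hat\varphi$. Each differentiation is then a convolution with a first derivative of $g$, and the weight $e^{\sqrt{|y|}}$ is submultiplicative.

Let $L$ be the Fourier multiplier $1/\hat k_h$. Call a quantity \emph{negligible} if it is $O(n^{-M})$ for every $M$, uniformly in $h\le n^\delta$. Call a function \emph{localised} if its $L^1$ and $L^\infty$ norms outside $B(0,D)$ are negligible. Let $r$ be one of the $r_i^\pm$.

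For the Mat\'ern kernel and $g\in\{\varphi,\psi\}$, the function $Lg_r$ is localised and
\begin{equation}\label{L1}
\|Lg_r\|_1\le C(1+h/r)^{2m}.
\end{equation}
Indeed, $L=\mathcal A^m$ with $\mathcal A=1-h^2\Delta$, and both claims are clear for integer $m$. For $0<\vartheta<1$, the function $\mathcal A^\vartheta v$ is a constant multiple of $\int_0^\infty(v-e^{-z\mathcal A}v)z^{-1-\vartheta}dz$. Since $e^{-z\mathcal A}$ contracts $L^1$, this gives
\[
\|\mathcal A^\vartheta v\|_1\le C\|v\|_1^{1-\vartheta}\|\mathcal Av\|_1^\vartheta,
\]
and \eqref{L1} follows. For localisation, write $L=\mathcal A^{m-M}\mathcal A^M$ with an integer $M>m+d$. The first factor is convolution with a Mat\'ern density of width $h$.

For the Gaussian kernel, expanding $L=e^{-h^2\Delta}$ as a power series and using \eqref{gevrey} gives
\begin{equation}\label{LG}
|L\varphi_r(y)|\le Cr^{-d}\exp\big(Ch^2/r^2-\sqrt{|y|/r}\big).
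\end{equation}
So $L\varphi_r$ is again localised.

At level $i$, centre $\varphi_{r_i^-}$ on the unmodified plateau of height $T_i$, and centre $\psi_{r_i^+}$ on the bump. For an unmodified plateau $Q$, let $Q'$ be the concentric ball of radius $D-\sqrt D$. With probability tending to one, the following hold at each level:
\begin{gather}
P_n(Q),\ P_n(Q')=(1+o(\epsilon_i))P(Q)\quad\text{for all these plateaus},\label{ev1}\\
\int|\varphi_{r_i^-}|\,dP_n\le CT_i,\qquad
\int\psi_{r_i^+}\,dP_n=T_i\Big(\int\psi+O(\epsilon_i)\Big),\label{ev2}\\
\epsilon_i^{-1}\Big|T_i^{-1}\int\varphi_{r_i^-}\,dP_n-1\Big|\to\infty.\label{ev3}
\end{gather}
The first two lines follow from Chebyshev's inequality and \eqref{scales}. For the third, multiply the difference inside the absolute value by $(nT_i(r_i^-)^d)^{1/2}$. Lyapunov's theorem gives a nondegenerate normal limit, and \eqref{scales} applies. None of these events involves $h$ or $c$, so the rest of the proof is deterministic.

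\subsection{Proof of Theorem \ref{main}(iii)}
Suppose that a solution of \eqref{svdd} has $\E_{t_i}(S)\le\epsilon_i$ for $i=1,2,3$. By Section \ref{slackeq}, it satisfies \eqref{slack} for some $\lambda>0$. In Steps 1 to 4 we fix a level and drop the index $i$. Put $\bar\sigma=\Sigma(T)$ and $\bar u=1-\bar\sigma\asymp\min\{1,\lambda T\}$.

Since $s\le1$, we have $\mu(\R^d)\le\lambda$. At an atom of $\mu$ we have $u\le1$, so the mass of the atom is at most $1/k_h(0)$. As $T\ge1/n$, these bounds give
\begin{equation}\label{total}
\int u=\mu(\R^d)\le Cn^2\bar u .
\end{equation}
Consider a localised function centred on a plateau. When it is integrated against $u$, $\bar u$ or $\mu$, the region outside the plateau thus contributes a negligible multiple of $\bar u$.

\emph{Step 1: values on a plateau.}
Let $Q$ be an unmodified plateau of height $T'$. We claim that
\begin{equation}\label{plateau}
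\max_Qs\ge\Sigma(T'e^{\epsilon}),\qquad \min_Qs\le\Sigma(T'e^{-\epsilon}).
\end{equation}
Suppose that $s<\sigma':=\Sigma(T'e^\epsilon)$ on $Q$. Then $\lambda s_+^a\le(1-\sigma')/(T'e^\epsilon)$ on $Q$, also when $p=1$. The mass of $k_h$ outside $B(0,\sqrt D)$ is negligible. By \eqref{ev1} and \eqref{total},
\[
(1-\sigma')|Q'|\le\int_{Q'}u\le\mu(Q)+o(\epsilon\bar u)\le(1-\sigma')|Q|\big(e^{-\epsilon}+o(\epsilon)\big).
\]
This is impossible, since $|Q'|/|Q|=1-o(\epsilon)$. Similarly, suppose that $s>\sigma':=\Sigma(T'e^{-\epsilon})$ on $Q$. Then $\lambda s_+^a\ge(1-\sigma')/(T'e^{-\epsilon})$ there, and
\[
(1-\sigma')|Q|\ge\int_Qu\ge(1-o(\epsilon))\mu(Q')\ge(1-\sigma')|Q|\big(e^\epsilon-o(\epsilon)\big).
\]
This too is impossible, which proves \eqref{plateau}.

If $p=1$ and $\lambda t_3\ge2$, then \eqref{plateau} shows that $s$ vanishes somewhere on every unmodified plateau of the third level. This contradicts $\E_{t_3}(S)\le\epsilon_3$. So for $p=1$ we have $\lambda t_2\to0$. In that case we use only the levels $i=1,2$ from now on, and there $\Sigma\ge1/2$.

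\emph{Step 2: a good ranking determines the slack.}
Let $f(y)=te^{v\epsilon}$ with $2\le v\le J-2$. Use \eqref{rank} to compare $y$ with the plateaus $j=\lceil v\rceil-2$ and $j=\lfloor v\rfloor+2$. With \eqref{plateau}, this gives
\[
\Sigma(f(y)e^{3\epsilon})\le s(y)\le\Sigma(f(y)e^{-3\epsilon}).
\]
By \eqref{root}, the derivative of $1-\Sigma$ with respect to the logarithm of its argument is
\[
\frac{\Sigma(1-\Sigma)}{\Sigma+a(1-\Sigma)}.
\]
In this variable, the logarithms of this derivative and of $\Sigma$ are Lipschitz, uniformly in $\lambda$. Let $\Gamma\asymp\bar\sigma\bar u$ be the value of the derivative at $T$. On both plateaus of height $T$, including the bump, we conclude for large $n$ that
\begin{equation}\label{linear}
\Big|u-\bar u-\Gamma\log\frac fT\Big|\le4\Gamma\epsilon,\qquad
\lambda s^a=\frac{\bar u}T\big(1+O(\epsilon)\big).
\end{equation}
We combine this with the following consequence of \eqref{slack}, valid for our test functions $g$:
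\begin{equation}\label{test}
\int g\,d\mu-\bar u\int g=\int(u-\bar u)\,Lg .
\end{equation}

\emph{Step 3: sampling noise must be smoothed out.}
Take $g=\varphi_{r^-}$ in \eqref{test}. By \eqref{ev2} and \eqref{linear},
\[
\Big|T^{-1}\int g\,dP_n-1\Big|\le C\epsilon\big(1+\bar\sigma\|Lg\|_1\big).
\]
So \eqref{ev3} implies $\bar\sigma\|Lg\|_1\to\infty$. By \eqref{L1} and \eqref{LG}, for large $n$,
\begin{align}
&h\bar\sigma^{1/(2m)}\ge r^- &&\text{(Mat\'ern)},\label{lowM}\\
&h\ge r^-\quad\text{and}\quad\log(1/\bar\sigma)\le C(h/r^-)^2&&\text{(Gaussian)}.\label{lowG}
\end{align}

\emph{Step 4: the bump must be resolved.}
Put $r=r^+$. For the Mat\'ern kernel, take $g=\psi_r$ in \eqref{test}. The left side is $O(\bar u\epsilon)$, by \eqref{ev2} and \eqref{linear}. Plancherel's identity gives
\[
\int\psi(y/r)\,L\psi_r(y)\,dy=(2\pi)^{-d}\int\Big(1+\frac{h^2|\xi|^2}{r^2}\Big)^m|\hat\psi(\xi)|^2d\xi\ge\frac{(1+h/r)^{2m}}{C}.
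\]
By \eqref{bump}, \eqref{L1} and \eqref{linear}, the right side of \eqref{test} is therefore at least
\[
\Gamma\epsilon\,(1+h/r)^{2m}\big((J-4)/C-4C\big)-o(\bar u\epsilon),
\]
where $C$ does not depend on $J$. Fixing $J$ large, we obtain
\begin{equation}\label{upM}
h\bar\sigma^{1/(2m)}\le Cr^+ .
\end{equation}

For the Gaussian kernel, let $\varphi^\circ$ be the inverse transform of a nonzero, nonnegative, even Gevrey bump. Choose its support in an annulus that excludes the origin and on which $\hat\psi>0$. Then $\int\varphi^\circ=0$ and $\int\varphi^\circ\psi>0$. Centre $\varphi^\circ_r$ on the bump \eqref{bump}. For large $J$, \eqref{total} and \eqref{linear} give
\[
\int u\varphi^\circ_r=\int(u-\bar u)\varphi^\circ_r\ge\Gamma\epsilon-n^C\bar u\,e^{-\sqrt D/2}.
\]
On the other hand, the support of the Fourier transform gives
\[
\int u\varphi^\circ_r\le\|k_h*\varphi^\circ_r\|_\infty\,\mu(\R^d)\le n^C\bar u\,e^{-h^2/(Cr^2)}.
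\]
Since $(h/r)^2=o(\sqrt D)$, it follows that
\begin{equation}\label{upG}
(h/r^+)^2\le C\log(1/\bar\sigma)+C\log n .
\end{equation}

\emph{Step 5: comparing the levels.}
For the Mat\'ern kernel, \eqref{lowM} and \eqref{upM} show that $h\bar\sigma_i^{1/(2m)}=r_in^{O(\delta)}$. Hence
\begin{equation}\label{ratio}
\bar\sigma_i/\bar\sigma_{i+1}=n^{2m\omega+O(\delta)} .
\end{equation}
If $p=1$, this contradicts $\bar\sigma_1,\bar\sigma_2\in[1/2,1]$ once $\delta$ is small. If $p>1$, the case $i=1$ gives $\bar\sigma_2\to0$. Then \eqref{root} yields $\bar\sigma_i\asymp(\lambda t_i)^{-1/a}$ for $i=2,3$, and so
\[
\bar\sigma_2/\bar\sigma_3\asymp n^{(2\beta+d)\omega/a}.
\]
Since $p\ne p^*$ means $(2\beta+d)/a\ne2m$, this contradicts \eqref{ratio} for small $\delta$.

For the Gaussian kernel, the Lipschitz bound in Step 2 gives $\log(1/\bar\sigma_2)\le\log(1/\bar\sigma_1)+C\log n$. Apply \eqref{upG} at the second level and \eqref{lowG} at the first:
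\[
(h/r_2^+)^2\le C(h/r_1^-)^2+C\log n\le C(h/r_1^-)^2\log n .
\]
But $r_1^-/r_2^+=n^{\omega-O(\delta)}$, which is a contradiction for small $\delta$. This completes the proof of Theorem \ref{main}. \qed

\subsection{Discussion}
Theorem \ref{main} supports the proposal of \cite{ara} to treat $p$ as a parameter in its own right. Changing $h$ or $\lambda$ rescales the local bandwidth, but only $p$ changes the power of the density in it. For the Laplace kernel,
\[
p^*=2+\frac{2\beta-1}{d+1}.
\]
Thus $p=1$ is never optimal, and $p=2$ is optimal only for $\beta=1/2$. Smoother Mat\'ern kernels move $p^*$ towards one.

The mechanism is not sparsity. Under the conditions of Theorem \ref{local}, the slack is positive everywhere, so every training object is a support vector. The decision threshold must therefore be calibrated on the score and cannot be taken to be $R^2$. For the same reason, labelled negative objects incur no slack in this regime and do not change the description.

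The results have limits. They concern rates in fixed dimension, for distributions with a density on $\R^d$. Part (iii) is a worst-case statement about several levels at once, and it does not prevent another exponent from being tuned well for one level. It also leaves out widths above $n^\delta$. The test densities have bounded first moments, so it does cover widths proportional to the mean pairwise distance, as used in \cite{ara}. We make no claim that this mechanism explains the gains on any particular benchmark dataset. Data on manifolds and learned feature maps are natural next cases.

\section{Conclusion}\label{conc}
We showed that the slack exponent of SVDD sets the way its local bandwidth depends on the density. With a Mat\'ern kernel of order $m$ and a log-density of smoothness $\beta<2m$, the exponent $p^*=1+(2\beta+d)/(2m)$ makes a single description minimax optimal at all density levels down to $(\log n)/n$. The same rates are attained when $p$ is selected from the data. Every other exponent, and every exponent with the Gaussian kernel, loses a power of the sample size in the worst case, for all trade-off parameters and all widths up to $n^\delta$.

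\end{document}
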